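# Fast Relative Approximation of T-Step Hitting Probabilities in Large Directed Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to rerank the nodes of a graph from relevance feedback is by the probability that a random walk meets a positive label first, given that it meets some label within $T$ steps. This is a ratio of probabilities that can be tiny at most nodes, so additive estimates say little about it. We give a randomized algorithm that works on any weighted directed graph with $n$ nodes and $m$ edges. It approximates the $t$-step hitting probabilities, plus a smoothing constant $\lambda>0$, to relative error $\epsilon$, at all nodes and for all $t\le T$. It uses $(m+n/\epsilon^4)\,\mathrm{polylog}(nT/(\epsilon\lambda))$ arithmetic operations. Both the horizon and the rarity of the event thus enter through logarithms, with no assumption on mixing time or reversibility. We also show that the polynomial dependence on $1/\epsilon$, or on $\log(1/\lambda)$, cannot be removed unless Boolean matrices can be multiplied in almost quadratic time.

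**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes; H.3.3 [Information Storage and Retrieval]

**General Terms:** Algorithms, Theory

**Keywords:** random walk, harmonic function, rare events, directed graphs, sparsification

## 1. INTRODUCTION

Suppose a user marks a few nodes of a directed graph as relevant and a few as irrelevant. Sarkar and Moore [16] proposed to rerank the other nodes using $f^T(i,1)$, the probability that a walk from $i$ reaches a positive label before a negative one within $T$ steps, and its counterpart $f^T(i,0)$. The measure that did best in their experiments was the smoothed conditional probability

$$g^T_\lambda(i,1)=\frac{f^T(i,1)+\lambda}{f^T(i,0)+f^T(i,1)+2\lambda}.\tag{1}$$

They used $\lambda=10^{-4}$, and their accuracy improved as $T$ grew.

Small $\lambda$ and large $T$ are exactly what make this measure expensive. Dynamic programming costs $mT$. Sampling needs on the order of $1/\lambda$ walks from a node to see an event of probability $\lambda$. The branch and bound method of [16] expands its neighborhood for the unconditional measure only, and the conditional case was left open. The fast Laplacian solvers now available for directed graphs handle an infinite or geometrically distributed horizon, but not a fixed one.

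In this paper we show that large $T$ and small $\lambda$ cost only logarithmic factors. On any directed graph, we estimate $f^t(i,y)+\lambda$ within a factor $e^{\pm\epsilon}$, for every node $i$ and every $t\le T$, using

$$(m+n/\epsilon^4)\cdot\mathrm{polylog}\big(nT/(\epsilon\lambda)\big)$$

arithmetic operations. For constant $\epsilon$ this is nearly linear even when $T=n^{100}$ and $\lambda=n^{-100}$. It ranks the whole graph under (1). The same bound holds for the probability of avoiding all labels, and a similar one holds in continuous time.

The algorithm repeatedly squares the transition matrix and sparsifies the result. Two new ingredients make this accurate for rare events. The first is a perturbation theorem that controls the *relative* error at *every* node, with no factor of $T$. The second is a short description, which we call a guide, of the edges that a rare successful walk depends on. A guide is built from rough answers, so we obtain it by solving the problem for $2\lambda$ first.

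Our result is theoretical. The algorithm reads the whole graph for each set of labels, and its polylogarithmic factor is large.

Section 2 reviews earlier work and section 3 illustrates the difficulties. Section 4 sets up notation and states the perturbation theorem. Section 5 gives the algorithms and the main theorem, and section 6 gives consequences and limits. The longer proofs are in the appendix.

## 2. PREVIOUS WORK

Harmonic functions were introduced for semi-supervised learning in [19], and the $T$-step measures we study come from [16]. Time-bounded hitting probabilities are also a basic quantity in probabilistic model checking [2]. They can be computed exactly by $T$ matrix-vector products, by dense repeated squaring, or in roughly $mn$ operations using the minimal polynomial of the transition matrix [18].

For undirected graphs, rational approximation gives the heat kernel to high precision in nearly linear time [12]. That method relies on a real spectrum. For directed graphs, the solvers of [4, 5] give personalized pagerank and infinite-horizon escape probabilities in nearly linear time, up to logarithms of a condition number. Entrywise relative error for such linear systems is studied in [6]. Bidirectional search [3] estimates a multi-step transition probability $p$ at a cost polynomial in $1/p$ and in the number of steps.

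The closest work is that of Ahmadinejad, Peebles, Pyne, Sidford and Vadhan [1], who sparsify long walks on directed graphs in nearly linear time. Their guarantee is spectral, and it yields the stationary probability of crossing a cut. It does not give relative accuracy for a rare event from a given start node. To our knowledge, no earlier algorithm gives constant-factor estimates of $f^T+\lambda$ at all nodes of a directed graph in nearly linear time, for polynomially large $T$ and $1/\lambda$.

We borrow several tools:

- Alternating squaring with sparsification is the approach of [13, 1].
- Reweighting edges by projected random signs, with a logarithmic potential to measure progress, is due to Jambulapati, Sachdeva, Sidford, Tian and Zhao [9].
- Unbiased degree-preserving sampling of bicliques appears in [4].
- Storing monotone functions as rounded step functions is standard in approximate dynamic programming [8].

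Approaching a rare event through less rare ones is the idea behind multilevel splitting [7]. Our use of powers and cutoffs of a solution is in the spirit of Moser's estimates for parabolic equations [11].

## 3. MOTIVATION

Consider a node $i$ with three options. With probability $p$ the walk follows a path that ends at a positive label after $T$ steps. With probability $100p$ it follows a path that ends at a negative label after $T+1$ steps. Otherwise it falls into an unlabeled sink. Let $p=n^{-10}$ and $\lambda\ll p$.

The conditional measure at $i$ is close to $1$. A walk with restart probability $1/T$ gives about $1/101$, so we cannot replace the fixed horizon by a geometric one. Sampling sees neither label unless it uses about $n^{10}$ walks. A sparsifier that drops both unlikely edges makes a negligible additive error, yet it reports $1/2$.

Nor can we protect all such edges in advance. Take a dense unweighted bipartite graph and a single positive label $j$. Then $f^1(i,1)$ is at least $1/n$ if $(i,j)$ is an edge, and zero otherwise. Estimates within $e^{\pm1/2}$ with $\lambda=1/(10n)$, for all choices of $j$, reveal the whole graph. So the sparsifier must depend on the labels.

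Even for fixed labels, the important edges change with the number of steps remaining. What helps is that $f^t$ increases with $t$. For each threshold, the sets of nodes above it are nested, and one ordering of the nodes describes all of them.

## 4. T-STEP PROBABILITIES, FLOWS AND GUIDES

Let $P$ be a row stochastic matrix on a set $V$ of $n$ nodes, with $m\ge n$ nonzero entries. Call $x\in[0,1]^V$ *monotone* if $Px\ge x$ or $Px\le x$ entrywise. Then $P^tx$ is monotone in $t$.

If the labeled nodes are made absorbing, $f^t(\cdot,y)=P^tx$, where $x$ is the indicator of label $y$. This $x$ is monotone. So is the indicator of the unlabeled nodes, which gives the probability of meeting no label.

Fix a monotone $x$, an integer $T\ge1$, $0<\epsilon\le1/2$ and $0<\lambda\le1$. Put

$$p_t=\tfrac12(P^tx+\lambda\mathbf 1),\qquad \gamma=1-\tfrac1{2T},\qquad h_t=\gamma^tp_t .$$

For $t\le T$ we have $\lambda/2\le p_t\le1$ and $p_t/2\le h_t\le p_t$. We write $u\approx_\alpha v$ if every ratio $u(a)/v(a)$ lies in $[e^{-\alpha},e^\alpha]$. Our parameters are

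$$\xi=\Big(\frac{\epsilon\lambda}{2nT}\Big)^{C},\qquad \Lambda=\log_2(1/\xi),\qquad \delta=\epsilon/\Lambda^{15}.$$

Here $C$ is a large absolute constant. The constants in the error and size estimates below do not depend on $C$, so we may assume that $\Lambda$ exceeds any of them.

"W.h.p." means with failure probability at most $\xi^c$, where $c\ge1$ can be made any constant by raising the hidden constants. We take union bounds over $\xi^{-O(1)}$ events without comment. As in [4], arithmetic on reals is exact and has unit cost. So does drawing a uniform random number.

We use four known facts.

- **(F1)** [4, 5] If the entries of a stochastic matrix are multiples of $1/M$, its pagerank vector with uniform restart of probability $\beta$ can be found to $\ell_1$ error $\zeta$ in time $m\,\mathrm{polylog}(nM/(\beta\zeta))$.
- **(F2)** [17] On an unweighted graph with $m$ edges, the orthogonal projection of an edge vector onto the circulations can be found to relative $\ell_2$ error $\zeta$ in time $m\,\mathrm{polylog}(m/\zeta)$. This is one Laplacian system.
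- **(F3)** [15] In time $m\,\mathrm{polylog}\,m$, the edges of an unweighted graph can be partitioned into subgraphs of spectral gap $\Omega(1/\log^6m)$, with each node in $O(\log m)$ of them. (Apply the decomposition of [15] repeatedly to the edges it cuts, and use Cheeger's inequality.)
- **(F4)** [14] The average of $K$ independent mean-zero vectors of norm at most $1$ in a Hilbert space has norm above $t$ with probability at most $2e^{-Kt^2/2}$.

The first three algorithms are randomized, and repetition makes them succeed w.h.p. For (F1) we check the inequalities of Lemma 4.1 directly. For (F2) we keep the run with the best quadratic objective. For (F3) we check the gaps by the power method.

### 4.1 Flows

**LEMMA 4.1.** *In time $m\Lambda^{O(1)}$ one can find, w.h.p., a probability vector $\pi$ with $\pi\ge1/(4nT)$ and $\gamma P^\top\pi\le\pi$.*

Let $D=\mathrm{diag}(\pi)$. A *flow* is a nonnegative matrix $W$ whose vectors of row sums and of column sums are both at most $\pi$. Its walk matrix is $Q=D^{-1}W$. We say that $W$ *tracks with stride $\ell$ and error $\alpha$* if

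$$Q^rh_s\approx_\alpha h_{s+r\ell}\qquad\text{for all integers } r,s\ge0\text{ with }s+r\ell\le T .$$

The flow $\gamma DP$ tracks with stride $1$ and error $0$. If $W$ tracks with stride $\ell$, then $WD^{-1}W$ is a flow with walk matrix $Q^2$. It tracks with stride $2\ell$ and the same error.

If $\alpha\le1$, then $z=Q^rh_s$ and $t=s+r\ell$ satisfy

$$\lambda/12\le p_t/6\le z\le\min(1,3p_t).\tag{2}$$

To *trim* a flow is to lower each entry by at most $\xi$, keeping it nonnegative.

**LEMMA 4.2.** *If $\alpha\le1$, trimming raises the error by at most $2\delta$.*

### 4.2 Guides

A *guide* is a list of $O(\Lambda)$ orderings of $V$ with the following property. For each $t\le T$ and $\tau>0$, some prefix $S$ of one of the orderings satisfies

$$\{a:p_t(a)>\tau\}\subseteq S\subseteq\{a:p_t(a)\ge\tau/16\}.\tag{3}$$

We call all prefixes of the orderings, including $\emptyset$ and $V$, *guide sets*. Until section 5.3 we assume that a guide is given.

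### 4.3 Perturbing a flow

Let $H$ be a nonnegative matrix with row sums $d(a)$, and write $H(a,S)=\sum_{b\in S}H(a,b)$. We call $H$ a *piece* if for all vectors $u,u'$,

$$\min_{\bar u\in\mathbb R}\sum_ad(a)(u(a)-\bar u)^2\le\kappa\sum_{a,b}H(a,b)\,(u(a)-u'(b))^2 .\tag{4}$$

Here $\kappa\ge1$ is a fixed quantity of order $\Lambda^6$. A nonnegative rank one matrix is a piece, since it satisfies (4) with constant $1$. So is a matrix whose nonzero entries are within a factor $2$ of each other and whose support, as a bipartite graph, is one of the subgraphs from (F3).

A random matrix $\Delta$ is a *quiet perturbation* of $H$ if its row and column sums are zero and the following holds. For each fixed guide set $S$, and each fixed $k\in[0,1]^V$ vanishing outside $S$, w.h.p.

$$|(\Delta k)(a)|\le\delta\,H(a,S)\quad\text{for all }a,\tag{5}$$

$$\sum_{a:\,d(a)>0}\frac{(\Delta k)(a)^2}{d(a)}\le\delta^2\min_{k'}\sum_{a,b}H(a,b)\,(k(b)-k'(a))^2 .\tag{6}$$

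**THEOREM 4.3.** *Let $W$ be a flow that tracks with stride $\ell$ and error $\alpha\le1$. Take at most $n^2$ pieces whose sum is entrywise at most $W$, and a quiet perturbation of each. Let $\tilde W$ be $W$ plus these perturbations. Then w.h.p. the following holds: if $\tilde W\ge W/2$ entrywise, then $\tilde W$ is a flow that tracks with stride $\ell$ and error $\alpha+O(\delta\Lambda^8)$.*

The perturbed matrix is applied up to $T$ times, so one might expect an error of $T\delta$. The reason it is smaller is as follows. Run the perturbed walk forward from a node, and run the unperturbed solution backward from the horizon. Take the inner product of the two, after raising one to the power $1+\eta$ and the other to the power $1-\eta$. Jensen's inequality then leaves some slack at every step, and this slack pays for that step's error. Removing the powers at the end costs only a factor $e^{O(\eta\Lambda)}$.

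## 5. ALGORITHMS

We now state the main result.

**THEOREM 5.1.** *Let $P$ be any $n\times n$ stochastic matrix with $m$ nonzero entries, and let $x\in[0,1]^V$ satisfy $Px\ge x$ or $Px\le x$. Given $T\ge1$, $0<\epsilon\le1/2$ and $0<\lambda\le1$, a randomized algorithm uses $(m+n/\epsilon^4)\,\mathrm{polylog}(nT/(\epsilon\lambda))$ arithmetic operations and outputs a step function $F(a,\cdot)$ for each node $a$. Each function has $\epsilon^{-1}\mathrm{polylog}(nT/(\epsilon\lambda))$ steps. With probability at least $1-1/n$,*

$$e^{-\epsilon}\le\frac{F(a,t)}{(P^tx)(a)+\lambda}\le e^{\epsilon}\qquad\text{for all }a\in V\text{ and all }0\le t\le T .$$

The algorithm has three parts. One sparsifies a flow, one squares a sparse flow, and the third uses these two to build the step functions and the guides.

### 5.1 The Sparsification Scheme

The idea is to let the weights drift at random, preserving all row and column sums, until most are negligible. We pin the first few entries of each row in each ordering. A row that has a free entry in a guide set then has many entries there, so its noise averages out.

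Let $K=\lceil\delta^{-2}\rceil$ and $m_0=n\Lambda^4K$, and let $B$ be a sufficiently large constant times $\sqrt\Lambda$.

```
SPARSIFY(W)
1. Delete the entries below ξ. Stop if at most m0 remain.
2. Group the entries into ranges [ω, 2ω), ω a power of two.
   View each group as a bipartite graph between rows and
   columns, and split it into pieces using (F3).
3. In each piece, for each row and each ordering, pin the K
   entries whose columns come first (all, if there are fewer).
   The other entries are free.
4. Draw independent random signs χ on the free entries. In each
   piece, project χ orthogonally onto the matrices supported on
   the free entries with zero row and column sums. Call this w.
5. Add ωw/(2B) to each piece, and return to step 1.
```

**LEMMA 5.2.** *Suppose $W$ has $m'$ nonzero entries and tracks with error $\alpha\le1/2$. W.h.p., SPARSIFY takes time $(m'+n)\Lambda^{O(1)}$ and returns a flow with at most $m_0$ nonzero entries, each at least $\xi$. This flow tracks with the same stride and error $\alpha+O(\delta\Lambda^{11})$.*

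### 5.2 The Squaring Scheme

The square of a flow is a sum of rank one matrices,

$$WD^{-1}W=\sum_uc_u\,\mu_u\nu_u^\top .$$

Here $\mu_u$ and $\nu_u$ are column $u$ and row $u$ of $W$, normalized to sum to $1$. Nodes with an empty row or column are omitted. We replace each product $\mu\nu^\top$ by sparse couplings of $\mu$ and $\nu$.

A *rotation coupling* of two distributions is formed as follows. Lay out each distribution as arcs on a circle of length $1$, and rotate one layout by a uniform angle. Record the length of the overlap of each pair of arcs. This coupling has the right marginals and its mean is the product distribution. Its support is no larger than the two supports together.

An unlikely column may still carry most of the probability of success, so we stratify the columns first. For $b$ in the support of $\nu$, define

$$\mathrm{score}(b)=\max\{1/\nu(S): S\text{ a guide set containing }b\}.$$

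Let $I_j$ contain the columns with score in $[2^j,2^{j+1})$. A *trial* is the matrix $\sum_j\nu(I_j)\Gamma_j$, where $\Gamma_j$ is a rotation coupling of $\mu$ and $\nu(\cdot\mid I_j)$. Let $K'$ be a sufficiently large constant times $\Lambda^5/\delta^2$.

```
SQUARE(W)
1. Start with an empty output. Compute the strata of each node u.
2. For r = 1, ..., ⌈Λ⌉ and each u: average K' fresh trials at u,
   and add 2^(-r) c_u times this average to the output.
```

Each round replaces only half of the remaining dense matrix. This ensures the condition $\tilde W\ge W/2$ of Theorem 4.3.

**LEMMA 5.3.** *Suppose $W$ has at most $m_0$ nonzero entries, each at least $\xi$, and tracks with stride $\ell$ and error $\alpha\le1/2$. SQUARE takes time $n\delta^{-4}\Lambda^{O(1)}$. W.h.p. it returns a flow that tracks with stride $2\ell$ and error $\alpha+O(\delta\Lambda^9)$.*

### 5.3 Computing all horizons, and the guide

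Given a guide, we build a flow for each stride $2^j$ and use these flows to double the range of known horizons. The following routine computes step functions $G(a,t)$ that approximate $p_t(a)$. Write $Q_j=D^{-1}W_j$.

```
SOLVE(guide)
1. W_0 = SPARSIFY(γDP), and W_{j+1} = SPARSIFY(SQUARE(W_j))
   while 2^(j+1) ≤ T.
2. Set G(·,0) = p_0.
3. For j = 0, ..., ⌊log2 T⌋:
   a. For 2^j ≤ t < min(2^(j+1), T+1), define
      G(·,t) = γ^(-2^j) Q_j G(·, t - 2^j).
   b. Replace each G(a,·) by its running maximum if Px ≥ x,
      and by its running minimum otherwise.
   c. Round all values up to powers of 1 + ε/Λ².
```

Step 3 operates on lists of breakpoints and never enumerates the values of $t$.

It remains to find a guide. When $\lambda=1$, all values of $p_t$ lie in $[1/2,1]$, and any single ordering is a guide. Halving $\lambda$ changes $p_t$ by at most a factor $2$. So the output for one value of $\lambda$ locates the level sets for the next value well enough to satisfy (3). The full algorithm runs SOLVE with smoothing $1,1/2,1/4,\dots,\lambda$, and returns $F=2G$ from the last run.

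## 6. RESULTS

### 6.1 Reranking under the conditional measure

Apply Theorem 5.1 to each of the two labels with accuracy $\epsilon/4$, and substitute the estimates into (1).

**COROLLARY 6.1.** *On any weighted directed graph, for any labels and any $0<\lambda\le1$, the operation count of Theorem 5.1 suffices to estimate $g^t_\lambda(i,1)$ within $e^{\pm\epsilon/2}$ for all $i$ and all $t\le T$, with probability at least $1-2/n$. If nodes are sorted by these estimates, no node follows one whose true score is smaller by more than a factor $e^\epsilon$.*

This gives approximate top $k$ lists for every $k$. The cost no longer forces us to choose a large $\lambda$. Indeed, $g^t_\lambda$ is within $\epsilon$ of the unsmoothed conditional probability wherever $f^t(i,0)+f^t(i,1)\ge\lambda/\epsilon$.

### 6.2 Continuous time

**COROLLARY 6.2.** *Consider a continuous-time chain with $n$ states, $m$ nonzero rates and total exit rates at most $q$. Let $\tau$ be the hitting time of a given set. Using $(m+n/\epsilon^4)\,\mathrm{polylog}\big(n(1+qT)/(\epsilon\lambda)\big)$ operations, one can estimate $\Pr_i(\tau\le t)+\lambda$ and $\Pr_i(\tau>t)+\lambda$ within $e^{\pm3\epsilon}$, for all $i$ and all real $0\le t\le T$, with probability at least $1-2/n$.*

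Uniformization, the usual method for such chains [2], takes about $qT$ matrix-vector products. Here $qT$ and the rarity of the event both enter logarithmically.

### 6.3 Effect of $\epsilon$, $\lambda$ and monotonicity

Could the dependence on $\epsilon$ be logarithmic, as it is for linear systems? Could we take $\lambda=0$, or drop monotonicity? Each of these would give an almost quadratic algorithm for Boolean matrix multiplication.

**THEOREM 6.3.** *Consider algorithms that estimate $(P^Tx)(i)+\lambda$ within $e^{\pm\epsilon}$ at all nodes, for a single $T\le m$, where $x$ is the indicator of one node. Let $b\ge0$ be a constant.*

1. *Suppose the node is absorbing and $\lambda=1$. Time $m^{1+o(1)}\epsilon^{-b}$ implies that $N\times N$ zero-one matrices can be multiplied over the integers in time $N^{2+2b+o(1)}$.*
2. *Suppose the node is absorbing and $\epsilon=1/2$. Time $m^{1+o(1)}\log^b(1/\lambda)$ implies Boolean matrix multiplication in time $N^{2+b+o(1)}$.*
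3. *Suppose the node is arbitrary and $\epsilon=1/2$. Time $m^{1+o(1)}\mathrm{polylog}(1/\lambda)$ implies Boolean matrix multiplication in time $N^{2+o(1)}$.*

These are reductions rather than unconditional lower bounds. They explain the form of Theorem 5.1, but they do not show that its exponents are optimal.

## 7. CONCLUSION

We have shown that smoothed $T$-step hitting probabilities, and hence the conditional reranking measure of [16], can be approximated to constant relative error on any directed graph in time linear in its size, up to powers of $\log(nT/\lambda)$. It remains open to lower the power of $1/\epsilon$ and to find a practical version of the algorithm.

## APPENDIX

**Proof of Lemma 4.1:** Round the off-diagonal entries of $P$ down to multiples of $1/(32n^2T)$, and move the excess to the diagonal. The resulting $P'$ is within $1/(32nT)$ of $P$ entrywise. Its pagerank vector $\pi^*$ with restart probability $1-\gamma$ satisfies

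$$\pi^*-\gamma P'^\top\pi^*=\mathbf 1/(2nT).$$

Use (F1) to find $\pi$ with $\|\pi-\pi^*\|_1\le1/(8nT)$. Then $\pi\ge3/(8nT)$, $\|\pi\|_1\le9/8$, and

$$\pi-\gamma P^\top\pi\ge\frac1{2nT}-\frac2{8nT}-\frac{9/8}{32nT}>0 .$$

Now normalize $\pi$. ∎

**Proof of Lemma 4.2:** Each row of $Q$ changes by at most $4n^2T\xi$ in $\ell_1$ norm. Both walk matrices are substochastic, so $Q^rh_s$ changes by at most $4n^2T^2\xi$ in each entry. By (2) the relative change is at most $48n^2T^2\xi/\lambda$. This is at most $\delta$ for large $C$. ∎

**Proof of Theorem 4.3:** We need two lemmas. The first is a standard interpolation inequality (compare [10]).

**LEMMA A.1.** *Let $Z\ge0$ take finitely many values, and let $\beta=1+\sigma\eta$ with $\sigma=\pm1$ and $0<\eta<1$. Then*

$$\sigma\big(\mathbb EZ^\beta-(\mathbb EZ)^\beta\big)\ge\eta\,\mathrm{Var}(Z^{\beta/2}).$$

*Proof.* Put $X=\mathbb EZ^\beta$, $Y=(\mathbb EZ)^\beta$ and $U=(\mathbb EZ^{\beta/2})^2$. The variance is $X-U$. We apply Hölder's inequality and then the weighted AM-GM inequality. For $\sigma=1$ this gives

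$$Y\le U^\eta X^{1-\eta}\le\eta U+(1-\eta)X .$$

For $\sigma=-1$ it gives

$$X\le U^{\eta/(1+\eta)}Y^{1/(1+\eta)}\le\frac{\eta U+Y}{1+\eta}.$$

Each inequality rearranges to the claim. ∎

For nonnegative vectors $\phi,\phi',\psi,\psi'$ and a nonnegative matrix $H$, define

$$M(H)=\sum_{a,b}H(a,b)\Big[\psi(b)^2(\phi(a)-\phi'(b))^2+\phi(a)^2(\psi(b)-\psi'(a))^2\Big].$$

Let $c=1/576$ and $\eta=66\,\delta\kappa\Lambda/c^2$. Then $\eta=O(\delta\Lambda^7)$, so $\eta\le1/2$.

**LEMMA A.2.** *In the setting of Theorem 4.3, let $z=Q^rh_s$ with $s+r\ell\le T$. Let $\psi=z^{\beta'/2}$, where $\beta'\in\{1-\eta,1+\eta\}$. Then w.h.p., simultaneously for all nonnegative $\phi,\phi',\psi'$,*

$$\Big|\sum_{a,b}(\tilde W-W)(a,b)\,\phi(a)^2\psi(b)^2\Big|\le\frac\eta2\,M(W).\tag{7}$$

*Proof.* The pieces sum to at most $W$, and $M$ is linear and monotone in its matrix. So it suffices to prove (7) for one piece $H$ and its perturbation $\Delta$, with $M=M(H)$ on the right.

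*Layers.* By (2), $\lambda/12\le\psi\le1$. Let $J=\lceil\log_2(12/\lambda)\rceil\le\Lambda$. For $\theta=2^{-1},\dots,2^{-J}$, define

$$k_\theta(b)=\min(\psi(b)^2,4\theta^2)-\min(\psi(b)^2,\theta^2).$$

These functions sum to $\psi^2-4^{-J}$, and $\Delta\mathbf 1=0$. It therefore suffices to show, for each $\theta$ and $k=k_\theta$, that

$$\Big|\sum_a\phi(a)^2(\Delta k)(a)\Big|\le33\,\delta\kappa M/c^2 .\tag{8}$$

The function $k$ takes values in $[0,3\theta^2]$ and vanishes unless $\psi>\theta$. Put $\tau=\theta^{2/\beta'}$. By (2), and (3) at threshold $\tau/3$, there is a guide set $S$ with

$$\{z>\tau\}\subseteq S\subseteq\{z\ge\tau/288\}.$$

So $k$ vanishes outside $S$, and $\psi\ge\theta/288=2c\theta$ on $S$.

Both $k$ and $S$ are determined before $\Delta$ is drawn. Hence (5) and (6) hold w.h.p. for $k/(3\theta^2)$. The rest of the argument is deterministic.

*Cutoff.* Define

$$u(a)=\phi(a)\min(\psi'(a),c\theta),\qquad u'(b)=\phi'(b)\min(\psi(b),c\theta).$$

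Then

$$|u(a)-u'(b)|\le\phi(a)\,|\psi(b)-\psi'(a)|+\psi(b)\,|\phi(a)-\phi'(b)| .$$

By (4), there is a number $\bar u$ with

$$\sum_ad(a)(u(a)-\bar u)^2\le2\kappa M .\tag{9}$$

Write $\phi(a)^2=u(a)^2/(c\theta)^2+R(a)$. We have $0\le R(a)\le\phi(a)^2$, and $R(a)=0$ unless $\psi'(a)<c\theta$.

*The remainder.* If $R(a)>0$, then $\psi(b)-\psi'(a)\ge c\theta$ for every $b\in S$. So (5) gives

$$\sum_aR(a)\,|(\Delta k)(a)|\le3\theta^2\delta\sum_aR(a)H(a,S)\le3\delta M/c^2 .\tag{10}$$

*The main term.* The column sums of $\Delta$ vanish, so $\sum_a(\Delta k)(a)=0$. Hence

$$\sum_au(a)^2(\Delta k)(a)=\sum_a(u(a)-\bar u)^2(\Delta k)(a)+2\bar u\sum_a(u(a)-\bar u)(\Delta k)(a).$$

By (5) and (9), the first sum on the right is at most $6\theta^2\delta\kappa M$ in absolute value.

For the second, define $k'$ from $\psi'$ as $k$ was defined from $\psi$, and put

$$E(a)=\sum_bH(a,b)(k(b)-k'(a))^2 .$$

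We have both $|k(b)-k'(a)|\le4\theta|\psi(b)-\psi'(a)|$ and $|k(b)-k'(a)|\le3\theta^2$. Also $\bar u^2\le2u(a)^2+2(u(a)-\bar u)^2$ and $u(a)\le\theta\phi(a)$. Together with (9), these give

$$\bar u^2\sum_aE(a)\le32\theta^4M+36\theta^4\kappa M\le68\theta^4\kappa M .$$

By Cauchy-Schwarz, (6) and (9), the second term is at most

$$2\sqrt{2\kappa M}\cdot\delta\sqrt{68\theta^4\kappa M}\le24\theta^2\delta\kappa M$$

in absolute value. Dividing the two bounds by $(c\theta)^2$ and adding (10) proves (8). ∎

We return to the theorem. W.h.p., (7) holds for all $r,s$ and both values of $\beta'$. Assume this, and assume $\tilde W\ge W/2$. The matrix $\tilde W$ is nonnegative and has the same row and column sums as $W$, so it is a flow. Let $\tilde Q=D^{-1}\tilde W$.

Fix a node $v$, and integers $s,N$ with $s+N\ell\le T$. Define

$$z_r=Q^rh_s,\qquad \rho_0=\mathbf 1_v/\pi(v),\qquad \rho_{t+1}=D^{-1}\tilde W^\top\rho_t .$$

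The quantity we want to compare with $z_N(v)$ is

$$\tilde z:=(\tilde Q^Nh_s)(v)=\sum_a\pi(a)\rho_N(a)z_0(a).$$

For $\sigma=\pm1$, put $\beta=1+\sigma\eta$, $\beta'=1-\sigma\eta$ and

$$\Phi_t=\sum_a\pi(a)\,\rho_t(a)^\beta\,z_{N-t}(a)^{\beta'} .$$

We claim that $\sigma\Phi_{t+1}\le\sigma\Phi_t$ for $t<N$. Let $\phi=\rho_t^{\beta/2}$ and $\psi=z_{N-t-1}^{\beta'/2}$. Let $\phi'(b)$ be the average of $\phi$ weighted by column $b$ of $\tilde W$. Let $\psi'(a)$ be the average of $\psi$ weighted by row $a$ of $W$. Empty rows and columns contribute nothing below.

Suppose column $b$ of $\tilde W$ has sum $e\in(0,\pi(b)]$, and let $\mathbb E$ denote the average weighted by this column. Then

$$\sigma\,\pi(b)\rho_{t+1}(b)^\beta=\sigma\,(e/\pi(b))^{\sigma\eta}\,e\,(\mathbb E\rho_t)^\beta\le\sigma\,e\,(\mathbb E\rho_t)^\beta .$$

Apply Lemma A.1, multiply by $\psi(b)^2$ and sum over $b$. This gives

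$$\sigma\Phi_{t+1}\le\sigma\sum_{a,b}\tilde W(a,b)\phi(a)^2\psi(b)^2-\eta\sum_{a,b}\tilde W(a,b)\psi(b)^2(\phi(a)-\phi'(b))^2 .$$

The same argument applies to the rows of $W$, with exponent $\beta'$ and sign $-\sigma$. It gives

$$\sigma\Phi_t\ge\sigma\sum_{a,b}W(a,b)\phi(a)^2\psi(b)^2+\eta\sum_{a,b}W(a,b)\phi(a)^2(\psi(b)-\psi'(a))^2 .$$

Subtract, and use $\tilde W\ge W/2$:

$$\sigma(\Phi_{t+1}-\Phi_t)\le\Big|\sum_{a,b}(\tilde W-W)(a,b)\phi(a)^2\psi(b)^2\Big|-\frac\eta2M(W).$$

By (7) the right side is at most zero, which proves the claim.

At the start, $\Phi_0=\pi(v)^{-\sigma\eta}z_N(v)^{\beta'}$. At the end, $z_0\le1$ and Jensen's inequality give

$$\sigma\Phi_N\ge\sigma\sum_a\pi(a)\big(\rho_N(a)z_0(a)\big)^\beta\ge\sigma\tilde z^{\,\beta}.$$

The two choices of $\sigma$ therefore yield

$$\tilde z^{\,1+\eta}\le\pi(v)^{-\eta}z_N(v)^{1-\eta},\qquad \tilde z^{\,1-\eta}\ge\pi(v)^{\eta}z_N(v)^{1+\eta}.$$

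Taking logarithms,

$$\Big|\ln\frac{\tilde z}{z_N(v)}\Big|\le2\eta\ln\frac1{\pi(v)z_N(v)^2}=O(\eta\Lambda)=O(\delta\Lambda^8),$$

by Lemma 4.1 and (2). ∎

**Proof of Lemma 5.2:** Consider one round, conditioned on the past, and suppose first that the projection is exact. For any fixed vector $v$ we have $\langle v,w\rangle=\langle\Pi v,\chi\rangle$, where $\Pi$ is the projection. By Hoeffding's inequality, w.h.p.

$$|\langle v,w\rangle|\le B\|v\|_2 .\tag{11}$$

In particular $\|w\|_\infty\le B$. So every entry keeps at least half of its weight.

*The perturbation is quiet.* Fix a piece $H$, with perturbation $\Delta=\omega w/(2B)$. Fix a guide set $S$, and $k\in[0,1]^V$ vanishing outside $S$.

If row $a$ has no free entry in $S$, then $(\Delta k)(a)=0$. Otherwise, since $S$ is a prefix, the row has $N_S\ge K$ entries of $H$ in $S$. By (11),

$$|(\Delta k)(a)|\le\frac\omega2\sqrt{N_S}\le\frac{\omega N_S}{2\sqrt K}\le\delta H(a,S).$$

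This is (5).

For (6), let $k'(a)$ be the average of $k$ weighted by row $a$ of $H$. This choice attains the minimum in (6). Since the row sums of $\Delta$ vanish, (11) gives

$$(\Delta k)(a)^2=\Big(\sum_b\Delta(a,b)(k(b)-k'(a))\Big)^2\le\frac\omega4\sum_bH(a,b)(k(b)-k'(a))^2 .$$

A row with a free entry has $d(a)\ge K\omega$, and the other rows of $\Delta$ are zero. Dividing by $d(a)$ and summing gives (6).

*The number of rounds.* Suppose $m''>m_0$ entries remain after step 1. There are $O(\Lambda)$ weight ranges, so the pieces have $O(n\Lambda^2)$ rows and columns in total. Hence $O(n\Lambda^3K)$ entries are pinned.

The projection removes a subspace of dimension $O(n\Lambda^2)$. W.h.p. each coordinate of $\chi$ in a fixed orthonormal basis of that subspace is at most $B$ in absolute value. Therefore

$$\|w\|_2^2\ge m''-O(n\Lambda^3K)-O(n\Lambda^2B^2)\ge m''/2 .$$

Let $\Psi=\sum_e\ln(4W(e)/\xi)$, summed over the entries that are at least $\xi$. Then $m''\le\Psi\le2\Lambda m''$. The round multiplies a free entry $e$ by $1+t_e$, where

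$$t_e=\frac{\omega}{W(e)}\cdot\frac{w_e}{2B},\qquad |t_e|\le\tfrac12 .$$

By (11), $\sum_et_e\le\sqrt{m''}/2$. Also $\sum_et_e^2\ge m''/(32B^2)$. Each updated entry is at least $\xi/2$, so its logarithmic term is positive, and deleting it only lowers the sum. Using $\ln(1+t)\le t-t^2/3$, the change in $\Psi$ is at most

$$\frac{\sqrt{m''}}2-\frac{m''}{96B^2}=-\Omega(m''/\Lambda).$$

Thus $\Psi$ shrinks by a factor $1-\Omega(\Lambda^{-2})$ in each round. Initially $\Psi\le2\Lambda n^2$, so there are $O(\Lambda^3)$ rounds.

*Inexact projections.* Orient each piece from rows to columns. Matrices with zero row and column sums are then exactly the circulations. By (F2) we can compute $\hat w$ with $\|\hat w-w\|_\infty\le\xi$. We use $\hat w_e-\xi$ in place of $w_e$ on each free entry. The result is the exact update followed by a trim, and this can only lower $\Psi$.

Each round is therefore one application of Theorem 4.3 and two trims. The total added error is $O(\Lambda^3\cdot\delta\Lambda^8)$, so the error stays below $1$ throughout. No round creates new entries, which gives the time bound. ∎

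**Proof of Lemma 5.3:** Let $W^{(r)}$ be the output after $r$ rounds plus $2^{-r}WD^{-1}W$. This dense matrix is used only in the analysis. The flow $W^{(0)}$ tracks with stride $2\ell$ and error $\alpha$.

In round $r$, each rank one piece $H=2^{-r}c_u\mu\nu^\top$ is perturbed by

$$\Delta=2^{-r}c_u(\bar\Gamma-\mu\nu^\top),$$

where $\bar\Gamma$ is the average of the trials at $u$. The pieces sum to at most $W^{(r-1)}$, and $W^{(r)}\ge W^{(r-1)}/2$. Each trial $\Gamma$ has marginals $\mu$ and $\nu$, and mean $\mu\nu^\top$. So $\Delta$ has zero row and column sums. We verify (5) and (6).

The nonzero entries of $\nu$ are at least $\xi$. Fix one ordering, and let $S_b$ be the prefix ending at $b$. Summing over the support of $\nu$,

$$\sum_b\frac{\nu(b)}{\nu(S_b)}\le1+\ln(1/\xi).$$

There are $O(\Lambda)$ orderings, so

$$A:=\sum_b\nu(b)\,\mathrm{score}(b)=O(\Lambda^2).$$

Fix a guide set $S$, and $k\in[0,1]^V$ vanishing outside $S$. If $\nu(S)=0$, then $\Delta k=0$. Otherwise, every column in a stratum that meets $S$ has score at least $1/(2\nu(S))$. By Markov's inequality, these strata have total mass at most $2A\nu(S)$. Hence, for each $a$ in the support of $\mu$,

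$$0\le(\Gamma k)(a)/\mu(a)\le2A\,\nu(S).$$

This variable has mean $\nu^\top k$. By Hoeffding's inequality, the average of $K'$ trials is within $\delta\nu(S)$ of the mean w.h.p. This is (5).

Next consider the vector $Y(a)=(\Gamma k)(a)/\mu(a)-\nu^\top k$ in $L^2(\mu)$. It has mean zero. By Jensen's inequality,

$$\|Y\|^2\le\sum_{a,b}\Gamma(a,b)(k(b)-\nu^\top k)^2=\mathrm{Var}_\nu(k).$$

By (F4), the average of $K'$ copies has squared norm at most $\delta^2\mathrm{Var}_\nu(k)$ w.h.p. Multiplying by $2^{-r}c_u$ gives (6).

So Theorem 4.3 applies to each of the $\lceil\Lambda\rceil$ rounds. At the end the dense part has entries at most $\xi$, and dropping it is a trim. The total added error is $O(\delta\Lambda^9)$.

Scores lie in $[1,1/\xi]$, so there are $O(\Lambda)$ strata. One trial at every node takes time $m_0\Lambda^{O(1)}$ in total, and we perform $\lceil\Lambda\rceil K'$ of these. ∎

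**Proof of Theorem 5.1:** We keep $\xi,\Lambda,\delta$ and $\pi$ fixed in all runs. All the estimates above remain valid when the smoothing constant is any number in $[\lambda,1]$.

*One run.* Suppose the guide is valid. SOLVE builds at most $\Lambda$ flows. By Lemmas 5.2 and 5.3, w.h.p. each $W_j$ tracks with stride $2^j$ and error $O(\delta\Lambda^{12})\le\epsilon/\Lambda^2$. In particular,

$$\gamma^{-2^j}Q_j\,p_{t-2^j}\approx_{\epsilon/\Lambda^2}p_t\qquad(2^j\le t\le T).$$

Since $Q_j$ is nonnegative, step 3a adds at most $\epsilon/\Lambda^2$ to the logarithmic error of $G$. Step 3b adds nothing, because $p_t$ is monotone in $t$. Step 3c adds at most $\epsilon/\Lambda^2$. After at most $\Lambda$ iterations, $G(\cdot,t)\approx_\epsilon p_t$ for all $t\le T$.

After rounding, each $G(a,\cdot)$ is monotone and takes $O(\Lambda^3/\epsilon)$ values. Step 3a merges the breakpoint lists of the out-neighbors of each node, in total time $m_0\Lambda^{O(1)}/\epsilon$. The whole run takes time $(m+n/\epsilon^4)\Lambda^{O(1)}$.

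*The next guide.* Let the smoothing constants be $\lambda_i=\max(\lambda,2^{-i})$. For $\lambda_0=1$, condition (3) holds with $S=V$ if $\tau<1$, and with $S=\emptyset$ otherwise.

Now let $G$ be the output for $\lambda_{i-1}$, and let $p_t$ refer to $\lambda_i$. Since $\epsilon\le1/2$ and $\lambda_i\le\lambda_{i-1}\le2\lambda_i$,

$$p_t/2\le G(\cdot,t)\le4p_t .$$

For each power of two $\tau'$ in $[\lambda/4,4]$, sort the nodes $a$ in decreasing order of the number of $t\le T$ with $G(a,t)\ge\tau'$. These counts can be read from the breakpoints. The functions $G(a,\cdot)$ are all monotone in the same direction. So each set $\{a:G(a,t)\ge\tau'\}$ is a prefix of this ordering. For $\tau'$ outside the range, the set is $V$ or empty.

Given $\tau$, take the power of two $\tau'\in(\tau/4,\tau/2]$. The corresponding set satisfies (3). So these $O(\Lambda)$ orderings form a guide for $\lambda_i$.

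There are $O(\Lambda)$ runs, each with fresh randomness. A union bound gives failure probability at most $\xi\le1/n$. We halt the algorithm if it exceeds its time bound. ∎

**Proof of Corollary 6.2:** Make the target set absorbing, and let $L$ be the generator. Put

$$N=\lceil3(1+qT)^2/(\epsilon\lambda)\rceil,\qquad s=T/N,\qquad P=I+sL .$$

The matrix $P$ is stochastic and has at most $m+n$ nonzero entries. In the $\ell_\infty$ operator norm, $\|L\|\le2q$ and $\|e^{tL}\|=1$. Therefore $\|e^{sL}-P\|\le2q^2s^2$.

For $t\le T$ and $x\in[0,1]^V$, telescoping gives

$$\|e^{tL}x-P^{\lfloor t/s\rfloor}x\|_\infty\le2Nq^2s^2+qs\le\epsilon\lambda .$$

After adding $\lambda$, this is a factor of at most $e^{\pm2\epsilon}$. Apply Theorem 5.1 with horizon $N$ to the indicators of the target set and of its complement. ∎

**Proof of Theorem 6.3:** Let $X,Y$ be $N\times N$ zero-one matrices with $N\ge2$, and let $Z=XY$. Fix $\sigma\in(0,1]$. We build a chain with $\Theta(N^2)$ edges, in which all unassigned probability goes to an absorbing negative node.

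- For $i,s\le N$ there is a node $(i,s)$. If $s>1$, it moves to $(i,s-1)$.
- Node $(i,1)$ moves to a node $[j,1]$ with probability $X_{ij}/N$.
- Node $[j,t]$ moves to a node $e_t$ with probability $Y_{jt}/N$. If $t<N$, then with probability $1-1/N$ it instead follows a path of two edges to $[j,t+1]$.
- For $t\le N$, node $e_t$ moves to $e_{t+1}$ with probability $\sigma$.

Let $x$ be the indicator of $e_{N+1}$, and let $T=2N+1$. Put

$$w_t=N^{-2}(1-1/N)^{t-1}\ge1/(3N^2).$$

A walk from $(i,s)$ first reaches $e_{N+1}$ at time $s+t+N$ with probability $Z_{it}w_t\sigma^{N+1-t}$. If $e_{N+1}$ is absorbing, then at the node $(i,N+1-t)$,

$$P^Tx=\sum_{t'\le t}Z_{it'}\,w_{t'}\,\sigma^{N+1-t'} .\tag{12}$$

*Part 1.* Take $\sigma=1$ and $\epsilon=1/(50N^2)$. The estimates give (12) to additive error below $1/(12N^2)$. Differences of consecutive values then determine each integer $Z_{it}$.

*Part 2.* Take $\sigma=1/(60N^2)$ and $\lambda=\sigma^{N+1}$, so that $\log(1/\lambda)=O(N\log N)$. Note that $\sum_{t'}Z_{it'}w_{t'}\le1$. If $Z_{it}=0$, then (12) plus $\lambda$ is at most $2\sigma^{N+2-t}$. Otherwise it is at least $20\sigma^{N+2-t}$. An estimate within $e^{\pm1/2}$ separates these cases.

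*Part 3.* Take $\sigma=1$, and let $e_{N+1}$ move to the negative node. Then $P^Tx$ at $(i,N+1-t)$ equals $Z_{it}w_t$. With $\lambda=1/(30N^2)$, the smoothed value is $\lambda$ if $Z_{it}=0$, and at least $11\lambda$ otherwise. ∎
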